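\documentclass[12pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist{itemsep=0pt,topsep=3pt}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{cited}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\tra}{\twoheadrightarrow}
\newcommand{\uu}{\mathfrak u}
\newcommand{\mm}{\mathfrak m}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\Ls}{Ls}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\dist}{dist}

\title{\large\bf Closed and Upper Semi-Continuous Selections without Convexity:\\ A Sharp Criterion for Tame Correspondences on Paracompact Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

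\noindent{\bf Abstract:} Khan and Uyan{\i}k (2020) proposed a neighborhood selection property as a necessary and sufficient condition for a correspondence on a paracompact space to have a closed selection. We show that the property, as defined, is not sufficient, and that no condition of its logical form works for all correspondences. We then solve the problem for \emph{tame} correspondences into Euclidean space, those whose values come from a semi-algebraic or o-minimal family with $d$ continuously varying parameters. The values need not be convex, closed or bounded. On a normal, countably paracompact space, closed selections exist, locally or globally, if and only if certain $d$-fold iterated limits of the values are non-empty. A parallel criterion holds for compact-valued upper semi-continuous selections, and the number $d$ is sharp. For semi-algebraic correspondences with rational coefficients, an algorithm decides existence and constructs a selection. We give applications to Berge's theorem and the Gale--Nikaido--Debreu lemma.

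\medskip
\noindent{\it Mathematics Subject Classification:} 54C65, 03C64, 91B50.\quad {\it JEL Classification:} C62, C65.

\medskip
\noindent{\it Running Title:} Selections of Tame Correspondences

\newpage
\tableofcontents

\bigskip
\begin{quote}\small
{\it ``[G]eneral topology'' was developed (during the thirties and forties) by analysts and in order to meet the needs of analysis \dots}\hfill Alexander Grothendieck (1984)
\end{quote}

\section{Introduction}

Existence proofs in equilibrium theory have come to ask less and less of the correspondences to which they are applied. Yannelis and Prabhakar (1983) asked for convex values and open fibers, and obtained a continuous selection on a paracompact space. He and Yannelis (2016, 2017) ask only that the correspondence contain, near each point, a convex-valued upper semi-continuous (usc) one. The newer hypothesis is much weaker, but it is also harder to check. It says that an auxiliary object exists, and gives no way of telling from the correspondence whether it does.

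Khan and Uyan{\i}k (2020), henceforth KU, took up this question with convexity set aside. Their main result, Propositions 2 and 3 of that paper, asserts that on a paracompact Hausdorff space three statements are equivalent: a correspondence has closed local selections, it has a \emph{neighborhood selection property}, and it has a closed selection. The passage from local to global selections is correct. The neighborhood selection property, however, is only necessary, as an example on the unit interval shows.\footnote{All references to KU are to the version dated June 27, 2020.} The question therefore remains to be answered.

We answer it for correspondences whose values are subsets of $\R^n$ described by finitely many polynomial inequalities, weak or strict, with coefficients that depend continuously on the argument. More generally, the values may come from any o-minimal family. We call such correspondences \emph{tame}. They may jump, and their values need not be convex, closed or bounded. There are two main results.
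\begin{enumerate}[(1)]
\item If the family has $d$ parameters, a selection exists exactly when certain limits of the values, iterated $d$ times, are non-empty (Theorem \ref{t:main}). There is one version for closed selections and one for compact-valued usc selections. The range need not be compact, and the domain need only be normal and countably paracompact. Iterating $d-1$ times is not enough (Example \ref{e:sharp}).
\item If the correspondence is itself semi-algebraic, or definable in an o-minimal structure, then it has a definable selection of the required kind whenever it has one at all, and this holds uniformly in parameters. For semi-algebraic data with rational coefficients, existence is decidable (Theorem \ref{t:def}).
\end{enumerate}
Tameness is a restriction that KU do not make, and it confines us to finite-dimensional ranges. Proposition \ref{p:no} explains why we impose one: for unrestricted correspondences, no condition with the logical form of theirs is both necessary and sufficient.

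The paper has two parts, the theory and its applications. Section 2 reviews the antecedents and proves the theorems. Section 3 applies them to Berge's theorem and to the Gale--Nikaido--Debreu lemma, and Section 4 lists what is left open.

\section{The Selection Theorems}

Spaces are Hausdorff, and correspondences have non-empty values unless we say otherwise.\footnote{If some values are empty, restrict the correspondence to the set where they are not and place the topological hypotheses on that set, as KU do.} A \emph{selection} of $M:E\tra X$ is a correspondence $\xi$ with $\xi(e)\subseteq M(e)$ for all $e$. It is a \emph{closed selection} if its graph $\Gr\xi$ is closed in $E\times X$, and a \emph{usc selection} if it is usc and compact-valued. The two notions agree when $X$ is compact. We say that $M$ has \emph{local} selections of either kind if each point has an open neighborhood on which $M$ has such a selection.

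\subsection{The Antecedents: Michael--Clementino--Hofmann}

The closest earlier results are stated for maps. A usc selection of $M$ is the same thing as a subset of $\Gr M$ on which the projection to $E$ is perfect and onto. Michael (1977) calls a continuous surjection $\pi:G\to E$ \emph{tri-quotient} if one can assign to each open $U\subseteq G$ an open $U^*\subseteq\pi(U)$, monotonically and with $G^*=E$, so that the following holds. Whenever $e\in U^*$, every open cover of $U\cap\pi^{-1}(e)$ has finitely many members whose union $W$ satisfies $e\in W^*$.

\begin{cited}[Michael 1977]
A tri-quotient map from a \v Cech-complete space onto a paracompact space has a perfect restriction with the same image.
\end{cited}

Clementino and Hofmann (2002) show that a map is tri-quotient exactly when it lifts chains of convergent ultrafilters of every ordinal length. Our iterated limits adapt their finite chains to correspondences, and in the usc case the first of our conditions says that the projection is bi-quotient in the sense of Michael (1968). Together, these results give a transfinite criterion for usc selections when the graph is complete. Without completeness, related questions turn on the axioms of set theory; see Debs and Saint Raymond (1996). What we add, for tame correspondences, is that the criterion stops at a sharp finite stage, needs neither completeness nor full paracompactness, and has a version for closed selections that are not usc.

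Two other lines of work should be mentioned. Finite iteration is known to decide the existence of \emph{continuous} selections when the values are convex and lie in $\R^n$ (Brown 1989). In tame geometry, Daniilidis and Pang (2011) prove generic continuity of correspondences, Aschenbrenner and Thamrongthanyalak (2019) obtain definable continuous selections for convex values, and Parusi\'nski and Rainer (2023) obtain definable Lipschitz selections for affine values. As for recent applications, Bhowmik and Yannelis (2025) take local selections as a hypothesis, while Infante and Scopelliti (2026) give sufficient conditions for closed ones.

\subsection{The Point of Departure: Khan--Uyan{\i}k (2020)}

For a correspondence with non-empty values, the \emph{neighborhood selection property} (NSP) of KU says that every point outside $\Gr M$ has an open neighborhood in $E\times X$ that contains no set $\{e'\}\times M(e')$.

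\begin{example}\label{e:ku}
Let $E=X=[0,1]$, $M(0)=\{0\}$, and $M(e)=[1/2,1]$ for $e>0$. At a point $(0,x)$ with $x\neq0$, take the neighborhood $E\times W$, where $W$ is an interval around $x$ of length less than $1/2$ that omits $0$. At the other points outside the graph, take $(0,1]\times[0,1/2)$. Thus $M$ has the NSP. Yet a closed local selection at $0$ would have a point of $[1/2,1]$ in its value at $0$, and so none exists.
\end{example}

The gap lies in Observation 1 of KU. It identifies the NSP with the existence of local selections whose graphs have closure inside $\Gr M$. With that second property in place of the NSP their propositions are true, but the condition then presupposes the selection.

For a net of sets write $\Ls_\alpha\Lambda_\alpha=\bigcap_\beta\overline{\bigcup_{\alpha\geq\beta}\Lambda_\alpha}$. When $X$ is compact, the NSP says that $M(e)$ meets $\Ls_\alpha M(e_\alpha)$ whenever $e_\alpha\to e$ and this limit is a single point. Example \ref{e:ku} shows that larger limits must be tested as well. A selection has to meet each of the sets $M(e)\cap\Ls_\alpha M(e_\alpha)$, and so these sets must be tested in their turn. The problem is to know when one may stop.

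\subsection{The Tools: van den Dries--Lewenberg and Marker--Steinhorn}

Fix an o-minimal expansion $\mathcal R$ of the real field, with a constant for each real number. \emph{Definable}, without qualification, means definable in $\mathcal R$. The reader may take it to mean semi-algebraic. By Wilkie (1996), one may also admit exponentials, logarithms and real powers.\footnote{Cobb--Douglas and CES utilities are then definable, as are lexicographic orders and fixed costs. For o-minimality in consumer theory, see Richter and Wong (2000).} We write $A_y=\{x:(y,x)\in A\}$ and $I=[-1,1]$.

We use the basic theory as found in van den Dries (1998), and in particular two facts.
\begin{enumerate}[(F1)]
\item A definable set is a finite Boolean combination of closed definable sets, and hence is $F_\sigma$.
\item If $C\subseteq\R^p\times\R^q$ is definable and each $C_y$ is closed, then $\R^p$ has a finite partition into definable sets $W$ such that $C\cap(W\times\R^q)$ is closed in $W\times\R^q$ (Chapter 6, Section 2).
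\end{enumerate}

A \emph{model} is an elementary extension of $\mathcal R$. Definable sets and functions extend to every model, and we keep their names. For a tuple $a$ in a model, $\R\langle a\rangle=\{h(a):h\text{ definable}\}$ is an elementary submodel. If $a$ lies in a definable set of dimension $d$, then $\R\langle a\rangle$ has rank at most $d$ with respect to definable closure, so a strictly increasing chain of its submodels has at most $d+1$ terms.

A convex subring $V$ of a model $K$ is \emph{$T$-convex} if $h(V)\subseteq V$ for each continuous definable $h:\R\to\R$. It is a valuation ring, with maximal ideal $\mm=\{0\}\cup\{x\neq0:1/x\notin V\}$.

\begin{cited}[van den Dries--Lewenberg 1995, Section 2, especially Theorem 2.12]
The convex hull of a submodel of $K$ is $T$-convex. If $V$ is $T$-convex and $F$ is maximal among the submodels contained in $V$, then $V=F\oplus\mm$.
\end{cited}

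In this situation $V$ is the convex hull of $F$, and $\mm$ consists of the elements smaller in absolute value than every positive element of $F$. The projection $\st:V\to F$ is the \emph{standard part}.

\begin{cited}[Marker--Steinhorn 1994]
Let $F\subseteq F'$ be models. Suppose that every element of $F'$ in the convex hull of $F$ has a standard part in $F$. If $Y\subseteq (F')^q$ is definable in $F'$ with parameters, then $Y\cap F^q$ is definable in $F$ with parameters.
\end{cited}

For the rest of this subsection let $K=\R\langle a\rangle$, where $a$ lies in a definable set of dimension at most $d$. The $T$-convex subrings of $K$ are linearly ordered by inclusion. Given finitely many of them, choose a maximal submodel in each, in increasing order, so that each contains the one before. These submodels have distinct convex hulls, so there are at most $d+1$ of them. We can therefore list \emph{all} the $T$-convex subrings, with such submodels, as
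\begin{equation}\label{q:tower}
V_0\subsetneq\dots\subsetneq V_r=K,\qquad F_0\subsetneq\dots\subsetneq F_r=K,\qquad r\leq d.
\end{equation}
Let $\mm_j$ be the maximal ideal of $V_j$ and $\st_j:V_j\to F_j$ the standard part; $\st_r$ is the identity. For $j\leq i$ we have $\mm_i\subseteq\mm_j$, and so $\st_j\st_i=\st_j$ on $V_j$. For each $j<r$ fix a positive $t_j\in F_{j+1}\cap\mm_j$, the reciprocal of a positive element of $F_{j+1}\setminus V_j$. Then
\begin{equation}\label{q:t}
\st_i t_j=0\quad\text{if and only if}\quad j\geq i.
\end{equation}

The next two lemmas are versions of familiar facts, and we prove them in the form that we need. The first is the link between specializations and convex valuation rings; for the semi-algebraic theory see Bochnak, Coste and Roy (1998, Chapters 7 and 10).

\begin{lemma}\label{l:spec}
Let $u$ be a tuple from $K$ with coordinates in $I$, such that $K=\R\langle u\rangle$. If a definable set $Y$ contains $\st_0u,\dots,\st_ru$, then some closed definable subset of $Y$ contains $u$.
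\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:spec}]
Suppose not. Then the sets $D\setminus Y$, for closed definable $D\ni u$, have the finite intersection property. By the compactness theorem, some model $F'$ has a point $u'\notin Y$ that lies in every such $D$. In particular, $u'\in\overline W$ for each definable $W\ni u$. By compactness again, some elementary extension $K'$ of $F'$ has a point that lies in every such $W$ and is within $\eta$ of $u'$ for every positive $\eta\in F'$. This point has the same type as $u$. We may therefore identify it with $u$ and regard $K$ as a submodel of $K'$.

Let $O$ be the convex hull of $F'$ in $K'$, with maximal ideal $\mathfrak n$. The ring $O\cap K$ is $T$-convex, so it equals some $V_j$, and $\mm_j\subseteq\mathfrak n$. Hence $|\st_ju-u'|\in\mathfrak n$. Let $D$ be any non-empty closed definable set. The numbers $\dist(\st_ju,D)\in F_j$ and $\dist(u',D)\in F'$ differ by an element of $\mathfrak n$. Both $F_j$ and $F'$ are subfields of $O$, and so meet $\mathfrak n$ only in $0$. Thus one distance vanishes exactly when the other does. By (F1), the points $\st_ju$ and $u'$ lie in the same definable sets. This is impossible, since $\st_ju\in Y$ and $u'\notin Y$.
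\end{proof}

\begin{lemma}\label{l:lim}
Let $j<i$, and let $L$ be a subset of the unit sphere of $F_i^{n+1}$, definable in $F_i$ with parameters. Then $C=\st_jL$ is closed and definable in $F_j$ with parameters. Moreover, there is a non-negative $\ep\in F_i\cap\mm_j$ such that each point of $L$ is within $\ep$ of a point of the extension of $C$ to $F_i$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:lim}]
We may assume $L\neq\emptyset$. A point $x\in F_j^{n+1}$ lies in $C$ if and only if $\dist(x,L)<\eta$ for all positive $\eta\in F_j$. For the ``if'' part, take a point of $L$ within $\dist(x,L)+t_j$ of $x$. This description shows that $C$ is closed. The Marker--Steinhorn theorem, applied to $\{(x,\eta):\dist(x,L)<\eta\}$, shows that $C$ is definable in $F_j$.

Put $\ep=\sup_{x\in L}\dist(x,C)$, computed in $F_i$. Each distance is attained and is at most $|x-\st_jx|\in\mm_j$. Hence every positive element of $F_j$ bounds $\ep$ from above, and $\ep\in\mm_j$.
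\end{proof}

\subsection{A Necessary and Sufficient Condition of Finite Order}

Let $X\subseteq\R^n$ be a non-empty definable set. We identify $Q=\R^n\cup\{\infty\}$ with the unit sphere of $\R^{n+1}$ by stereographic projection, and take all limits of sets in $Q$.

\begin{definition}
A correspondence $M:E\tra X$ is {\bf tame with $d$ parameters} if there are a definable set $P\subseteq\R^m$ of dimension at most $d$, a continuous map $\phi:E\to P$ and a definable set $A\subseteq P\times X$ such that $M(e)=A_{\phi(e)}$ for all $e\in E$.
\end{definition}

Neither $E$ nor $\phi$ has to be definable. For instance, $E$ may be a subset of a Banach space and $\phi$ a list of $d$ continuous aggregates. Every correspondence with a definable graph is tame with $\dim E$ parameters, whatever its discontinuities.

We treat the two kinds of selection together by putting
$$N(e)=M(e)\cup(Q\setminus X)\ \text{ in the \emph{closed case},}\qquad N(e)=M(e)\ \text{ in the \emph{usc case}.}$$
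The difference is that a closed selection may leave $X$ in the limit, as demand does when a price falls to zero.

\begin{definition}
The only {\bf trace of order $0$} at $e$ is $M(e)$. A {\bf trace of order $k+1$} at $e$ is a set
$$N(e)\cap\Ls_\alpha\Lambda_\alpha,$$
where $(e_\alpha)$ is a net converging to $e$ and each $\Lambda_\alpha$ is a trace of order $k$ at $e_\alpha$. We say that $M$ {\bf passes the closed test}, or the {\bf usc test}, {\bf of order $k$} if, in the corresponding case, no trace of order $k$ is empty.
\end{definition}

Constant nets are allowed, so passing a test implies passing those of lower order. If $X$ is compact, all traces lie in $X$ and the two tests coincide.

\begin{theorem}\label{t:main}
Let $E$ be normal and countably paracompact, as every paracompact Hausdorff space is. Let $M:E\tra X$ be tame with $d$ parameters. The following statements are equivalent.
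\begin{enumerate}[\rm(i)]
\item Closed local selections of $M$ exist.
\item $M$ passes the closed test of order $d$.
\item A closed selection of $M$ exists.
\item There are a finite partition $S_1,\dots,S_\nu$ of $E$ and definable functions $f_i:P\to X$ such that the closure of $\bigcup_i\{(e,f_i(\phi(e))):e\in S_i\}$ in $E\times X$ is the graph of a closed selection of $M$.
\end{enumerate}
The equivalence also holds with ``usc'' in place of ``closed'' in all four statements.
\end{theorem}

We construct a piece of the selection along each ultrafilter on $E$, and then pass to a finite cover. This pattern of argument goes back to Zariski (1944), and the passage from lifting valuations to proper covers is known in algebraic geometry; see Rydh (2010). The particular difficulty here is that $E$ has no algebraic structure, so that only some levels of the tower \eqref{q:tower} correspond to limits in $E$. Normality will show that those levels occur as \emph{successive} limits.

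We first describe how a selection can fail to exist. Let $H_0,\dots,H_k$ be non-empty subsets of $E\times I^l$, for some $l$, with $H_i\subseteq\overline{H_{i-1}}$. Define subsets of $E\times I^l\times Q$ by
\begin{align*}
\Gamma_0&=\{(e,s,x):(e,s)\in H_0,\ x\in M(e)\},\\
\Gamma_i&=\{(e,s,x)\in\overline{\Gamma_{i-1}}:(e,s)\in H_i,\ x\in N(e)\}.
\end{align*}
We call $(H_0,\dots,H_k)$ an \emph{obstruction of length $k$} if $\Gamma_k=\emptyset$.

\begin{lemma}\label{l:nec}
The following hold for any correspondence $M:E\tra X$, in both cases.
\begin{enumerate}[\rm(a)]
\item If $M$ has local selections of the corresponding kind, then it passes the tests of all orders.
\item If $(H_0,\dots,H_k)$ is an obstruction and $(e,s)\in H_k$, then $\emptyset$ is a trace of order $k$ at $e$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:nec}]
(a) Take such a selection on an open set $U$, and let $\Xi$ be the closure of its graph in $U\times Q$. In both cases $\Xi\subseteq\Gr N$. We claim that every trace at a point $e\in U$ meets $\Xi_e$. This is clear for order $0$. For the inductive step, the net $e_\alpha$ is eventually in $U$, and we can then pick $x_\alpha\in\Lambda_\alpha\cap\Xi_{e_\alpha}$. Any cluster point of $(x_\alpha)$ in the compact space $Q$ lies in $\Ls_\alpha\Lambda_\alpha$ and in $\Xi_e\subseteq N(e)$.

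(b) It suffices to show that the fiber of $\Gamma_i$ over each $(e,s)\in H_i$ contains a trace of order $i$ at $e$. This is clear for $i=0$. For $i>0$, take a net in $H_{i-1}$ converging to $(e,s)$, and traces $\Lambda_\alpha$ inside the corresponding fibers of $\Gamma_{i-1}$. Then $N(e)\cap\Ls_\alpha\Lambda_\alpha$ lies in the fiber of $\Gamma_i$.
\end{proof}

\begin{proposition}\label{p:alt}
Let $E$ and $M$ be as in Theorem \ref{t:main}, and let $\uu$ be an ultrafilter on the set $E$. In both cases, at least one of the following holds.
\begin{enumerate}[\rm(a)]
\item There are $S\in\uu$ and a definable $f:P\to X$ such that $\{(e,f(\phi(e))):e\in S\}$ lies in $\Gr M$, and its closure in $E\times Q$ lies in $\Gr N$.
\item There is an obstruction $(H_0,\dots,H_k)$ with $k\leq d$, such that every open subset of $E$ containing the projection of $H_k$ belongs to $\uu$.
\end{enumerate}
\end{proposition}

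\begin{proof}[Proof of Proposition \ref{p:alt}]
After a semi-algebraic change of coordinates we may assume $P\subseteq I^m$. Put $B=A\cup(P\times(Q\setminus X))$ in the closed case and $B=A$ in the usc case, so that $N(e)=B_{\phi(e)}$.

Let $a$ be the class of $\phi$ in the ultrapower $\mathcal R^E/\uu$, and let $K=\R\langle a\rangle$. For a definable map $h$ and a definable set $Y$, \L o\'s's theorem gives
\begin{equation}\label{q:los}
h(a)\in Y\quad\text{if and only if}\quad\{e:h(\phi(e))\in Y\}\in\uu.
\end{equation}
Since $a\in P$, the tower \eqref{q:tower} and the elements $t_j$ are available.

\medskip
\noindent{\it Step 1: Traces in the tower.} Let $J$ range over the subsets of $\{0,\dots,r\}$ that contain $r$. If $J\neq\{r\}$, let $J'$ be $J$ without its least element. We define a set $L_J$ in the model $F_j$, where $j=\min J$, by
$$L_{\{r\}}=A_a,\qquad C_J=\st_jL_{J'},\qquad L_J=B_{\st_ja}\cap C_J\quad(J\neq\{r\}).$$
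By induction and Lemma \ref{l:lim}, these sets are definable in $F_j$ with parameters, and $C_J$ is closed.

For each $J\neq\{r\}$, with $j=\min J$ and $i=\min J'$, we make three choices.
\begin{itemize}
\item We write $C_J$ as the fiber, at a parameter $c_J$ from $F_j$, of a definable family $\mathcal C^J$ of closed subsets of $Q$. After rescaling, the coordinates of $c_J$ lie in $I$.
\item By (F2), we choose a definable set $W_J\ni c_J$ over which $\mathcal C^J$ has a closed graph.
\item We let $\ep_J\in F_i\cap\mm_j$ be the number that Lemma \ref{l:lim} gives for $L_{J'}$.
\end{itemize}
Let $c$ be the tuple of all the $t_j$, $c_J$ and $\ep_J$, let $l$ be its length, and put $w=(a,c)$. All coordinates of $w$ lie in $I$.

\medskip
\noindent{\it Step 2: Return to real points.} For $v\in\R^{m+l}$, write $a(v)$, $t_j(v)$, $c_J(v)$ and $\ep_J(v)$ for the corresponding blocks of coordinates. Put
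$$L_{\{r\}}(v)=A_{a(v)},\qquad C_J(v)=\mathcal C^J_{c_J(v)},\qquad L_J(v)=B_{a(v)}\cap C_J(v).$$
If $j=\min J$, then $L_J(\st_jw)$, computed in $F_j$, equals $L_J$, because $\st_j$ fixes $c_J$. For $0\leq i\leq r$, let $D_i$ be the definable set of all $v$ that satisfy these conditions:
\begin{enumerate}[(D1)]
\item for each $j<r$, $t_j(v)=0$ if and only if $j\geq i$;
\item for each $J\neq\{r\}$ with $\min J=i$, we have $c_J(v)\in W_J$ and $\ep_J(v)=0$;
\item for each $J\neq\{r\}$ with $\min J'=i$, we have $c_J(v)\in W_J$, and each point of $L_{J'}(v)$ is within $\ep_J(v)$ of a point of $C_J(v)$;
\item for each $J$ with $\min J=i$ and $L_J=\emptyset$, we have $L_J(v)=\emptyset$.
\end{enumerate}
Then $\st_iw\in D_i$. Indeed, (D1) is \eqref{q:t}. In (D2), $\st_i$ fixes $c_J$ and sends $\ep_J$ to $0$. In (D3), it fixes both $c_J$ and $\ep_J$, so the condition holds by their choice. Finally, (D4) follows from $L_J(\st_iw)=L_J$.

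We shall use the following consequence, for each $J\neq\{r\}$:
\begin{equation}\label{q:pass}
\left.\begin{array}{l}v_\alpha\in D_{\min J'},\quad x_\alpha\in L_{J'}(v_\alpha),\\ (v_\alpha,x_\alpha)\to(v,x),\quad v\in D_{\min J}\end{array}\right\}\ \Longrightarrow\ x\in C_J(v).
\end{equation}
To see this, use (D3) to pick $x'_\alpha\in C_J(v_\alpha)$ within $\ep_J(v_\alpha)$ of $x_\alpha$. By (D2), $\ep_J(v_\alpha)\to0$, and so $x'_\alpha\to x$. The parameters $c_J(v_\alpha)$ and their limit $c_J(v)$ lie in $W_J$, over which $\mathcal C^J$ has a closed graph.

\medskip
\noindent{\it Step 3: The levels that occur in $E$.} The space $Z=E\times I^l$ is normal, by Dowker's (1951) theorem on the product of a normal, countably paracompact space with a compact metric space. Let $\psi(e,s)=(\phi(e),s)$ and $Z_j=\psi^{-1}(D_j)$. Each $Z_j$ is $F_\sigma$, by (F1) and the continuity of $\phi$.

Write $c=g(a)$ with $g:P\to I^l$ definable, and put $\iota(e)=(e,g(\phi(e)))$. The map $\iota$ need not be continuous. Call a subset of $Z$ \emph{large} if its inverse image under $\iota$ belongs to $\uu$. The large sets form an ultrafilter, and $Z_r$ is large by \eqref{q:los}. From now on, let
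$$J=\{j:\text{every open set containing $Z_j$ is large}\}=\{j_0>j_1>\dots>j_k\}.$$
Thus $j_0=r$ and $k\leq r\leq d$. Define $F_\sigma$ sets by
$$H_0=Z_r,\qquad H_i=Z_{j_i}\cap\overline{H_{i-1}}\quad(1\leq i\leq k).$$
We claim that \emph{every open set containing $H_i$ is large}. In particular, $H_i\neq\emptyset$.

The claim is clear for $i=0$. Suppose that it holds for $i-1$, and that some open $U\supseteq H_i$ is not large. The set $Z_{j_i}\setminus U$ misses $\overline{H_{i-1}}$, by the definition of $H_i$. Its closure misses $H_{i-1}$, because by (D1) the coordinate $t_{j_i}$ vanishes on $Z_{j_i}$ and nowhere on $Z_{j_{i-1}}$. In a normal space, two $F_\sigma$ sets, each missing the closure of the other, have disjoint open neighborhoods.\footnote{Write each set as a union of a sequence of closed sets. Enclose the $p$-th terms in open sets $U_p$ and $U'_p$ whose closures miss the other set. Then take $\bigcup_p\big(U_p\setminus\bigcup_{q\leq p}\overline{U'_q}\big)$ and its symmetric counterpart.} Choose disjoint open sets $U'\supseteq Z_{j_i}\setminus U$ and $U''\supseteq H_{i-1}$. Since $U''$ is large, $U'$ is not. Hence $U\cup U'$ is an open set that contains $Z_{j_i}$ and is not large. This contradicts $j_i\in J$, and proves the claim.

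\medskip
\noindent{\it Step 4: If $L_J=\emptyset$, then {\rm(b)} holds.} Put $J_i=\{j_0,\dots,j_i\}$, and form the sets $\Gamma_i$ from $H_0,\dots,H_k$. The fiber of $\Gamma_i$ over any $z=(e,s)\in H_i$ is contained in $L_{J_i}(\psi(z))$. For $i=0$ this holds by definition, and the inductive step is \eqref{q:pass} together with $N(e)=B_{\phi(e)}$. By (D4), $\Gamma_k=\emptyset$, so we have an obstruction. If an open set $U\subseteq E$ contains the projection of $H_k$, then $U\times I^l$ is large by Step 3, which means that $U\in\uu$.

\medskip
\noindent{\it Step 5: If $L_J\neq\emptyset$, then {\rm(a)} holds.} Pick $b_k\in L_J$. For $i=k,\dots,1$ in turn, pick $b_{i-1}\in L_{J_{i-1}}$ with $\st_{j_i}b_{i-1}=b_i$. The point $b=b_0$ has $\st_{j_i}b=b_i$ for all $i$, and so
$$(a,b)\in A,\qquad \st_j(a,b)\in B\quad\text{for all }j\in J.$$
Write $b=f(a)$ with $f:P\to X$ definable. The definable set
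$$Y=\{(v,x):x\in B_{a(v)}\}\cup\bigcup_{j\notin J}(D_j\times Q)$$
contains $\st_j(w,b)$ for every $j=0,\dots,r$. By Lemma \ref{l:spec}, some closed definable $D\subseteq Y$ contains $(w,b)$.

For each $j\notin J$, some open set containing $Z_j$ is not large. Intersecting the complements of these sets, we obtain a large closed set $G\subseteq Z$ that misses every such $Z_j$. The set
$$\{(z,x)\in G\times Q:(\psi(z),x)\in D\}$$
is closed. Since $I^l$ is compact, its projection $\Xi$ to $E\times Q$ is closed as well. Since $D\subseteq Y$ and $\psi(G)$ misses $D_j$ for $j\notin J$, we have $\Xi\subseteq\Gr N$. Finally, let
$$S=\big\{e:\ \iota(e)\in G,\ \ \big(\psi(\iota(e)),f(\phi(e))\big)\in D,\ \ f(\phi(e))\in M(e)\big\}.$$
Then $S\in\uu$, by \eqref{q:los} and the largeness of $G$. The graph of $f\circ\phi$ over $S$ lies in $\Gr M$ and in the closed set $\Xi$. This proves (a).
\end{proof}

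\begin{proof}[Proof of Theorem \ref{t:main}]
Clearly (iv) implies (iii), and (iii) implies (i).

\smallskip
\noindent{\it Necessity of the test.} That (i) implies (ii) is Lemma \ref{l:nec}(a).

\smallskip
\noindent{\it Sufficiency of the test.} Assume (ii). By Lemma \ref{l:nec}(b), there is no obstruction of length at most $d$. Hence every ultrafilter on $E$ contains a set $S$ as in Proposition \ref{p:alt}(a). Finitely many of these sets cover $E$, since otherwise some ultrafilter would contain all their complements. Shrink them to a partition $S_1,\dots,S_\nu$, and let $f_1,\dots,f_\nu$ be the associated functions.

Let $\Xi$ be the closure in $E\times Q$ of the union in (iv). The union is finite, so $\Xi\subseteq\Gr N$. Thus $\Xi\cap(E\times X)$ is closed in $E\times X$, lies in $\Gr M$, and has non-empty fibers. This settles the closed case. In the usc case, $\Xi$ itself lies in $\Gr M$. It is closed in $E\times Q$ and $Q$ is compact, so it is the graph of a compact-valued usc correspondence.
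\end{proof}

When the domain is definable, the same argument gives more.

\begin{theorem}\label{t:def}
Let $E\subseteq\R^p\times\R^q$ be definable and let $M:E\tra X$ have a definable graph. For $\theta\in\R^p$, write $M_\theta=M(\theta,\cdot):E_\theta\tra X$. The following hold for closed selections, and also for usc selections.
\begin{enumerate}[\rm(a)]
\item The set $\Theta$ of those $\theta$ for which $M_\theta$ has such a selection is definable. There is a single definable $\xi$ such that $\xi(\theta,\cdot)$ is such a selection for every $\theta\in\Theta$.
\item Suppose that $p=0$, and that $X$ and $\Gr M$ are given as semi-algebraic sets with rational coefficients. There is an algorithm that decides whether $M$ has such a selection, and produces a semi-algebraic one if it does.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t:def}]
(a) Give $E$ the topology of the disjoint sum of its fibers $E_\theta$, and let $\phi$ be the identity map onto $P=E$ with its Euclidean topology. Closures are now taken fiber by fiber, and closures of definable sets remain definable.

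Repeat the proof of Proposition \ref{p:alt}, admitting only \emph{definable} open sets in the definition of $J$, in the claim of Step 3, and in alternative (b). Normality was used only to separate $H=Z_{j_i}\setminus U$ from $H'=H_{i-1}$, and these sets are now definable. In the fiber over $\theta$, they are separated by
$$\{z:\dist(z,H_\theta)<\dist(z,H'_\theta)\}\quad\text{and}\quad\{z:\dist(z,H'_\theta)<\dist(z,H_\theta)\},$$
where the distance to the empty set is $+\infty$. As $\theta$ varies, these formulas give disjoint definable open sets. The proof therefore goes through, and the sets $G$, $S$ and $H_i$ that it produces are definable.

In alternative (b), take the union of the fibers of $E$ that meet the projection of $H_k$, and call it a \emph{bad set}. It is open and definable, so it belongs to $\uu$. By Lemma \ref{l:nec}, there is no selection of the required kind on any of its fibers. As before, $E$ is covered by finitely many sets, each of which is either bad or a definable set $S$ as in alternative (a). The fibers outside these bad sets are covered by the sets $S$. On those fibers, the construction in the proof of Theorem \ref{t:main} gives a definable $\xi$. Hence $\Theta$ is exactly the set of $\theta$ whose fiber meets none of the finitely many bad sets, and it is definable.

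(b) By the proof of (a), $M$ has either a semi-algebraic selection of the required kind or a semi-algebraic obstruction. By Lemma \ref{l:nec}, it does not have both. Say that a set has \emph{size $\nu$} if it is a Boolean combination of $\nu$ polynomial inequalities of degree at most $\nu$. Consider two statements: that there is such a selection with a graph of size $\nu$, and that there is an obstruction with $k,l\leq\nu$ and all $H_i$ of size $\nu$. Quantifying over coefficients turns each into a first-order sentence about the real field, which is decidable by Tarski (1951). Decide both for $\nu=1,2,\dots$ until one is true. If it is the first, then real algebraic coefficients witness it, and they can be found by enumeration.
\end{proof}

\subsection{On the Sharpness of the Hypotheses}

The first example shows that the order in Theorem \ref{t:main} cannot be lowered for any $d\geq1$. The second shows that the continuity of $\phi$ cannot be dropped.

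\begin{example}\label{e:sharp}
Let $E=X=\{x\in\R^{d+1}_+:x_0+\dots+x_d=1\}$. Put
$$\sigma(e)=\max\{i:e_i>0\},\qquad M(e)=\{x\in X:x_{\sigma(e)}=0\}.$$
This correspondence is semi-algebraic, and so tame with $d$ parameters. Every trace of order $k$ contains a face of $X$ given by at most $k+1$ of the equations $x_i=0$. This follows by induction, since along any net one of the finitely many faces occurs cofinally. Hence $M$ passes the test of order $d-1$.

On the other hand, for $i<d$ each point with $\sigma=i$ is a limit of points with $\sigma=i+1$. By downward induction, $\{x\in X:x_i=\dots=x_d=0\}$ is a trace of order $d-i$ at every point with $\sigma=i$. For $i=0$ this trace is empty, so $M$ does not have closed local selections.
\end{example}

\begin{example}
List the closed correspondences from $[0,1]$ to itself as $\xi_e$, $e\in[0,1]$. Pick $\phi(e)\in\xi_e(e)$, and let $M(e)=[0,1]\setminus\{\phi(e)\}$. The values come from a one-parameter semi-algebraic family. They are dense, so every trace at $e$ equals $M(e)$, and $M$ passes the tests of all orders. But no $\xi_e$ is a selection of $M$.
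\end{example}

One might still hope for a different condition, as simple as the NSP, that works for all correspondences. The next result rules this out. Recall that a set is $\boldsymbol\Sigma^1_2$ if it is a projection of a co-analytic set, and $\boldsymbol\Pi^1_2$ if its complement is $\boldsymbol\Sigma^1_2$. The Cantor set $\mathsf C$ has $\boldsymbol\Sigma^1_2$ subsets that are not $\boldsymbol\Pi^1_2$; see Kechris (1995, Section 37).

\begin{proposition}\label{p:no}
Let $E=\{0,1,1/2,1/3,\dots\}$, and let $\Theta\subseteq\mathsf C$ be any $\boldsymbol\Sigma^1_2$ set. There is a correspondence $M:\mathsf C\times E\tra[0,1]^2$ with an $F_\sigma$ graph such that $M(\theta,\cdot)$ has a closed selection if and only if $\theta\in\Theta$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{p:no}]
Identify the Baire space with $\mathsf C\setminus\mathsf D$, where $\mathsf D$ is countable and dense. An analytic set is the projection of a closed set along the Baire space. Hence there is an open $O\subseteq\mathsf C^3$ such that $\theta\in\Theta$ exactly when, for some $y\in\mathsf C$, we have $(\theta,y,z)\in O$ for all $z\in\mathsf C\setminus\mathsf D$. The set $R=O\cup(\mathsf C^2\times\mathsf D)$ is $F_\sigma$, and $\theta\in\Theta$ exactly when $R_\theta$ contains a \emph{line} $\{y\}\times\mathsf C$.

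Let $L_1,L_2,\dots$ list, each infinitely often, the clopen subsets of $\mathsf C^2$ that meet every line. A compact subset of $\mathsf C^2$ meets every $L_j$ if and only if it contains a line. Indeed, if it contains no line, then by compactness finitely many clopen boxes in its complement together meet every line.

Put $M(\theta,1/j)=L_j$ and $M(\theta,0)=R_\theta$. If $\xi$ is a closed selection of $M(\theta,\cdot)$, then $\xi(0)$ is a compact subset of $R_\theta$ that meets every $L_j$, and so $\theta\in\Theta$. Conversely, if $R_\theta$ contains a line $L$, then $\xi(0)=L$ and $\xi(1/j)=L\cap L_j$ define a closed selection.
\end{proof}

In the NSP, the universal quantifiers over points precede the existential ones, and neighborhoods may be taken from a countable base. Applied to the family in Proposition \ref{p:no}, any condition of this form holds on a $\boldsymbol\Pi^1_2$ set of parameters. If $\Theta$ is chosen not to be $\boldsymbol\Pi^1_2$, no such condition is equivalent to the existence of a closed selection.

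\section{Applications to Optimization and Walrasian Equilibrium}

Definable families are closed under unions, intersections, finite sums and maximization. Tameness therefore passes from the primitives of a model to the correspondences derived from them. We illustrate this with two of the applications that KU consider.

\subsection{On Selections of Maximizers: Berge}

KU give sufficient conditions for the maximizers of a discontinuous objective to admit a closed selection, with proofs that rely on the sufficiency of the NSP. For tame problems we obtain an exact condition. Let $P$ and $\Phi\subseteq P\times X$ be definable sets with $\dim P\leq d$, let $u:P\times X\to\R$ be definable, and let $\phi:E\to P$ be continuous. Put
$$M^u(e)=\operatorname*{arg\,max}_{x\in\Phi_{\phi(e)}}u(\phi(e),x).$$
No continuity or concavity is assumed of $u$, and no compactness or convexity of the constraint sets.

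\begin{proposition}\label{p:berge}
Let $E$ be paracompact, and suppose that the maximum is attained for each $e$. Then $M^u$ has a closed (usc) selection if and only if it passes the closed (usc) test of order $d$. If $E=P$ and $\phi$ is the identity, the selection can be chosen definable, and single-valued outside a definable set of dimension less than $\dim E$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{p:berge}]
The set $\{(y,x)\in\Phi:u(y,x)\geq u(y,x')\text{ for all }x'\in\Phi_y\}$ is definable, so Theorem \ref{t:main} applies. In the last case, the proof of Theorem \ref{t:def} gives a selection whose graph is the closure in $E\times X$ of the graph of a definable function $f$. The set $\overline{\Gr f}\setminus\Gr f$ has dimension less than $\dim\Gr f=\dim E$, and so does its projection to $E$.
\end{proof}

With one parameter, such as a relative price or a tax rate, the condition is especially simple. A usc selection exists if and only if every net $e_\alpha\to e$ has a subnet along which some maximizers converge to a maximizer at $e$. With two parameters this is no longer enough: take for $u$ the indicator function of the graph in Example \ref{e:sharp}.

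\subsection{On Market Equilibrium: Gale--Nikaido--Debreu}

A correspondence has the \emph{continuous inclusion property} of He and Yannelis if, near each point, it contains a usc correspondence with non-empty, closed and convex values. Let $E$ and $M$ be as in Theorem \ref{t:main}, with $X$ compact and the values of $M$ convex. The convex hull of a usc selection is then again a usc selection. Hence $M$ has the continuous inclusion property exactly when it passes the test of order $d$. For semi-algebraic $M$ with rational coefficients, Theorem \ref{t:def} makes this decidable.

KU's version of the Gale--Nikaido--Debreu lemma imposes this property on the map
$$\Psi(p)=\{q\in\Delta:q\cdot z>0\text{ for all }z\in\zeta(p)\}.$$
Here $\Delta$ is the price simplex in $\R^\ell$, $\ell\geq2$, and $\zeta:\Delta\tra\R^\ell$ is excess demand; $\Psi$ may have empty values. For definable economies we can put their hypothesis in an explicit form, and identify the order that it requires.

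\begin{proposition}\label{p:gnd}
Let $\zeta$ have a definable graph and compact convex values, and suppose that for each $p$ some $z\in\zeta(p)$ satisfies $p\cdot z\leq0$. If the restriction of $\Psi$ to $\{p:\Psi(p)\neq\emptyset\}$ passes the test of order $\ell-1$, then $\zeta(p)$ meets $-\R^\ell_+$ for some $p$. The conclusion can fail if $\ell-1$ is replaced by $\ell-2$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{p:gnd}]
The first part follows the separation argument that KU credit to McCabe and Yannelis. If there is no such $p$, then separating $\zeta(p)$ from $-\R^\ell_+$ shows that $\Psi$ has non-empty values on all of $\Delta$. These values are convex. By Theorem \ref{t:main}, $\Psi$ has a usc selection, and by Kakutani's theorem the convex hull of this selection has a fixed point $p$. Then $p\cdot z>0$ for all $z\in\zeta(p)$, contrary to hypothesis.

For the second part, take $\sigma$ and $M$ from Example \ref{e:sharp} with $d=\ell-1$. Let $\zeta(p)$ consist of the single vector $z$ with $z_i=p_{\sigma(p)}$ for $i\neq\sigma(p)$ and $z_{\sigma(p)}=p_{\sigma(p)}-1$. Then $p\cdot z=0$, and $z$ has a positive coordinate. Moreover, $\Psi(p)=\{q\in\Delta:q_{\sigma(p)}<p_{\sigma(p)}\}$ contains $M(p)$. Every trace of $\Psi$ therefore contains a trace of $M$ of the same order, and $\Psi$ passes the test of order $\ell-2$.
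\end{proof}

\section{Open Questions and Further Directions}

Three questions remain. The first concerns infinite-dimensional commodity spaces. Our domains may be infinite-dimensional, but our ranges may not, and we do not know what should replace tameness there.

The second concerns the domain. Its topological properties are used only once, to separate two $F_\sigma$ sets in Step 3 of Proposition \ref{p:alt}. We have not determined the largest class of spaces on which Theorem \ref{t:main} holds.

The third is computational. Theorem \ref{t:def}(a), applied with the coefficients as parameters, shows that the size of a semi-algebraic selection can be bounded in terms of the size of the correspondence. Our proof gives no explicit bound of this kind, and none on the running time of the algorithm.

\section{Bibliography}

\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt\parsep=0pt}
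\item Aschenbrenner, M. and A. Thamrongthanyalak (2019): ``Whitney's extension problem in o-minimal structures,'' {\it Revista Matem\'atica Iberoamericana} 35, 1027--1052.
\item Bhowmik, A. and N. C. Yannelis (2025): ``Carath\'eodory-type selection and random fixed point theorems for discontinuous correspondences,'' arXiv:2508.18997.
\item Bochnak, J., M. Coste and M.-F. Roy (1998): {\it Real Algebraic Geometry}, Springer.
\item Brown, A. L. (1989): ``Set valued mappings, continuous selections, and metric projections,'' {\it Journal of Approximation Theory} 57, 48--68.
\item Clementino, M. M. and D. Hofmann (2002): ``Triquotient maps via ultrafilter convergence,'' {\it Proceedings of the American Mathematical Society} 130, 3423--3431.
\item Daniilidis, A. and C. H. J. Pang (2011): ``Continuity and differentiability of set-valued maps revisited in the light of tame geometry,'' {\it Journal of the London Mathematical Society} 83, 637--658.
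\item Debs, G. and J. Saint Raymond (1996): ``Compact covering and game determinacy,'' {\it Topology and its Applications} 68, 153--185.
\item Dowker, C. H. (1951): ``On countably paracompact spaces,'' {\it Canadian Journal of Mathematics} 3, 219--224.
\item van den Dries, L. (1998): {\it Tame Topology and O-minimal Structures}, Cambridge University Press.
\item van den Dries, L. and A. H. Lewenberg (1995): ``$T$-convexity and tame extensions,'' {\it Journal of Symbolic Logic} 60, 74--102.
\item Grothendieck, A. (1984): ``Esquisse d'un programme,'' translated in L. Schneps and P. Lochak (eds.), {\it Geometric Galois Actions 1}, Cambridge University Press, 1997.
\item He, W. and N. C. Yannelis (2016): ``Existence of Walrasian equilibria with discontinuous, non-ordered, interdependent and price-dependent preferences,'' {\it Economic Theory} 61, 497--513.
\item He, W. and N. C. Yannelis (2017): ``Equilibria with discontinuous preferences: new fixed point theorems,'' {\it Journal of Mathematical Analysis and Applications} 450, 1421--1433.
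\item Infante, G. and D. Scopelliti (2026): ``Approximable set-valued selections,'' arXiv:2612.16319.
\item Kechris, A. S. (1995): {\it Classical Descriptive Set Theory}, Springer.
\item Khan, M. A. and M. Uyan{\i}k (2020): ``The Yannelis--Prabhakar theorem on upper semi-continuous selections in paracompact spaces: extensions and applications,'' arXiv:2006.16681.
\item Marker, D. and C. Steinhorn (1994): ``Definable types in o-minimal theories,'' {\it Journal of Symbolic Logic} 59, 185--198.
\item Michael, E. (1968): ``Bi-quotient maps and Cartesian products of quotient maps,'' {\it Annales de l'Institut Fourier} 18, 287--302.
\item Michael, E. (1977): ``Complete spaces and tri-quotient maps,'' {\it Illinois Journal of Mathematics} 21, 716--733.
\item Parusi\'nski, A. and A. Rainer (2023): ``Definable Lipschitz selections for affine-set valued maps,'' arXiv:2306.09155.
\item Richter, M. K. and K.-C. Wong (2000): ``Definable utility in o-minimal structures,'' {\it Journal of Mathematical Economics} 34, 159--172.
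\item Rydh, D. (2010): ``Submersions and effective descent of \'etale morphisms,'' {\it Bulletin de la Soci\'et\'e Math\'ematique de France} 138, 181--230.
\item Tarski, A. (1951): {\it A Decision Method for Elementary Algebra and Geometry}, University of California Press.
\item Wilkie, A. J. (1996): ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' {\it Journal of the American Mathematical Society} 9, 1051--1094.
\item Yannelis, N. C. and N. D. Prabhakar (1983): ``Existence of maximal elements and equilibria in linear topological spaces,'' {\it Journal of Mathematical Economics} 12, 233--245.
\item Zariski, O. (1944): ``The compactness of the Riemann manifold of an abstract field of algebraic functions,'' {\it Bulletin of the American Mathematical Society} 50, 683--691.
\end{list}
\endgroup

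\end{document}
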